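# Parallel complexity of convex problems with sparse subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov showed that sparse subgradients can make an iteration of the subgradient method extremely cheap. The number of iterations remains $K^2$, where $K=LR/\epsilon$ is formed from the Lipschitz constant, the distance to a solution, and the accuracy. We determine how far this number can be reduced if each iteration (*round*) may call the first-order oracle at polynomially many arbitrary points.

Let the subgradients have at most $s\ge3$ nonzero entries, let $L$ and $R$ refer to the $\ell_p$-norm with a fixed $2\le p<\infty$, and let the dimension be $n\ge s^2K^{2p}$. Then, up to factors polylogarithmic in $n$, the optimal number of rounds for randomized methods is
$$\min\left\{K^p,\ (sK^p)^{1/3},\ (s^{p-1}K^p)^{1/(p+1)}\right\}.$$
In the Euclidean case this is $\min\{K^2,(sK^2)^{1/3}\}$, and the exponent $2/3$ of $K$ is unavoidable even for piecewise linear functions with three nonzeros in each row and column of the matrix. All bounds count oracle calls, not arithmetic operations.

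**Keywords:** Nonsmooth convex optimization, sparse subgradients, lower complexity bounds, parallel methods, randomized smoothing.

## 1 Introduction

**Motivation.** In [14], Nesterov singled out the convex problems with sparse subgradients. His main example is a maximum of affine functions with few nonzeros in each row and column of the matrix. For such functions, a subgradient step has logarithmic cost. However, the methods of [14] still make $K^2=(LR/\epsilon)^2$ steps, one after another, and the experiments reported there take tens of millions of them. Can sparsity also reduce the *number* of steps?

With one oracle call per step it cannot, since the classical hard functions [13] have subgradients with a single nonzero entry. So we allow a polynomial number of simultaneous calls, as proposed by Nemirovski [12]. For general convex functions in high dimension this does not help: about $K^2$ rounds are still needed in the Euclidean norm [1], and about $K^p$ in the $\ell_p$-norm [6]. But these lower bounds use dense subgradients.

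It is known that additional structure can break them. Diakonikolas and Guzmán [7] showed this for maxima of polynomially many affine functions, using randomized smoothing [8] with distant test points. Chakrabarty, Graur, Jiang and Sidford [4, Theorem 2.2] need $\tilde O((L_1R/\epsilon)^{2/3})$ rounds if the subgradients are bounded by $L_1$ in the $\ell_1$-norm and $R$ is the Euclidean distance to a solution. For subgradients with $s$ nonzeros, this gives $\tilde O((sK^2)^{1/3})$ rounds. To our knowledge, no matching lower bound was known, even for constant $s$.

In this paper we find the optimal number of rounds for every finite $p\ge2$. Up to logarithmic factors, it equals
$$\mathcal T_p(s,K)\stackrel{\rm def}{=}\min\left\{K^p,\ (sK^p)^{1/3},\ (s^{p-1}K^p)^{1/(p+1)}\right\}.\tag{1.1}$$

| Range | Rounds | Lower bound | Upper bound |
|---|---|---|---|
| $K^p\le s^{1/2}$ | $K^p$ | Theorem 2 | Mirror descent [13] |
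| $s^{1/2}\le K^p\le s^2$ | $(sK^p)^{1/3}$ | Theorem 2 | Essentially [4] |
| $s^2\le K^p$ | $(s^{p-1}K^p)^{1/(p+1)}$ | Theorem 2 | [4] for $p=2$; Theorem 4 for $p>2$ |

**Table 1.** Rounds of polynomially many calls, for $s\ge3$ and $n\ge s^2K^{2p}$, up to logarithms.

For $p=2$, the quantity $sK^2$ bounds the number of coordinate updates in the methods of [14]. Thus the best possible number of rounds is the cube root of this bound, unless $K^2$ is already smaller. Bubeck et al. [1] conjectured that $(nK^2)^{1/3}$ is optimal for general functions in the corresponding range. We prove the analogous statement with sparsity in place of dimension. It does not imply their conjecture, since our examples have $n>s$.

The lower bounds follow the general plan of [12, 1]. A chain of random functions with decreasing offsets is revealed one at a time, and a *wall* function makes other test points useless. The difficulty is that both parts must have sparse subgradients. Our wall is a binary tree of linear inequalities, which combines the short trees and the extended representations of [14, Sections 3 and 8]. Our chain consists of maxima of sparse linear forms with random Gumbel offsets. Such maxima can fluctuate by about $1/s$, whereas an average of $s$ random entries fluctuates by $1/\sqrt s$. Hiding random sets of coordinates by concentration is familiar from submodular minimization (e.g. [3]).

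For the last line of Table 1 with $p>2$, we treat the amplitudes of the smoothing noise as additional variables. This allows us to apply Sherman's idea of area convexity [15] to a black-box function, and to couple it with implicit Euclidean steps in the spirit of [11, 1, 2]. The exponent $p/(p+1)$ also arises for oracles minimizing over $\ell_p$-balls [5], which we do not have here.

**Contents.** Section 2 describes the model and a general tool for lower bounds. In Section 3 we construct the wall and an example with three nonzeros in each row and column. Section 4 contains the lower bound for all $s$ and $p$. In Section 5 we study smoothing with variable amplitudes, and in Section 6 we prove the matching upper bound. Section 8 of [14] and the scope of our results are discussed in Section 7.

**Notation.** The entries of $x\in R^n$ are denoted by $x^{(j)}$. Products, squares and absolute values of vectors are taken entrywise, as are inequalities and the addition of a scalar. We fix $p\in[2,\infty)$ and define $q$ by $\frac1p+\frac1q=1$. The symbol $C_p$ stands for constants depending only on $p$, the notation $\tilde O$ hides logarithmic factors, and $\mathcal E$ denotes expectation.

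We use the bounded differences inequality [10]. Let $F$ depend on $N$ independent variables, and suppose that changing one of them changes $F$ by at most $c$. Then each of the events $\pm(F-\mathcal EF)\ge t$, where $t>0$, has probability at most $\exp(-2t^2/(Nc^2))$.

## 2 Methods with parallel calls of the oracle

Consider the problem
$$\min_{x\in R^n}f(x),\tag{2.1}$$
where $f$ is convex. We assume the following.

1. At any $x\in R^n$, the oracle returns $f(x)$ and a subgradient $f'(x)$.
2. The vector $f'(x)$ has at most $s$ nonzero entries, and $\|f'(x)\|_q\le L$.
3. The optimal value $f^*$ is attained at a point $x^*$ with $\|x^*\|_p\le R$.

A *method with $T\ge1$ rounds and batch $B$* chooses at most $B$ test points in each round. Its choice may depend arbitrarily on the answers from earlier rounds and on a random seed. After the last round it returns a point $\bar x$. The method *solves* (2.1) if, for every admissible problem, $f(\bar x)-f^*\le\epsilon$ with probability at least $2/3$.

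By scaling, the parameters $L,R,\epsilon$ matter only through $K=LR/\epsilon$. We assume $K\ge1$. Increasing $K$ or $n$ cannot make the task easier.

Our examples have the form
$$f(x)=\max\{\psi(x),\phi_1(x),\dots,\phi_{T+1}(x)\}.\tag{2.2}$$
All components are maxima of finitely many affine pieces. The function $\psi$ is deterministic, and the functions $\phi_k$ are random and independent. We list the pieces of $\psi$ first, then those of $\phi_1$, and so on. The oracle returns the gradient of the first active piece.

**Lemma 1** *Assume that for every fixed $x$ and every $k=1,\dots,T+1$, the inequality*
$$\max\{\psi(x),\phi_k(x)\}\ge\max\{\tfrac12,\phi_{k+1}(x),\dots,\phi_{T+1}(x)\}\tag{2.3}$$
*fails with probability at most $\delta$. Then, for any method with $T$ rounds and batch $B$, we have $f(\bar x)\ge\frac12$ with probability at least $1-(TB+1)\delta$.*

**Proof:**

Fix the seed. Consider an auxiliary run, in which round $k$ is answered by the oracle of $\max\{\psi,\phi_1,\dots,\phi_k\}$. Regard its output as the only point of round $T+1$.

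The points of round $k$ depend only on $\phi_1,\dots,\phi_{k-1}$, and these functions do not enter (2.3). Hence, with probability at least $1-(TB+1)\delta$, inequality (2.3) holds at all points of round $k$, for all $k$. In this case all answers coincide with those of the oracle of $f$. So the auxiliary run is the actual one, and $f(\bar x)\ge\frac12$. $\square$

## 3 Short trees of linear inequalities

We need a sparse description of the simplex in which the vertices have bounded norm. Take a complete binary tree with $M=2^d$ leaves, and assign a variable to each node. Consider the system
$$\begin{array}{rl}-x^{(j)}\le0,&j\text{ is a leaf},\\[2pt] \tfrac34\left(x^{(j')}+x^{(j'')}\right)-x^{(j)}\le0,&j\text{ has children }j',j'',\\[2pt] x^{(j)}-(\tfrac34)^d\le0,&j\text{ is the root}.\end{array}\tag{3.1}$$
Each inequality contains at most three variables, and each variable enters two inequalities.

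**Lemma 2** *(a) For every leaf, system (3.1) has a solution with $\|x\|_p^p\le3$ which equals one at this leaf and zero at the other leaves.*

*(b) If all left-hand sides in (3.1) are at most $1/M$, then the sum of the leaf variables is at most $3$.*

**Proof:**

(a) Assign the value $(3/4)^h$ to the ancestor of the leaf at height $h=0,\dots,d$, and zero to all other nodes. Then $\|x\|_p^p\le\sum_{h\ge0}(9/16)^h<3$.

(b) Let $S_h$ be the sum of the variables at height $h$. There are $M2^{-h}$ of them. Therefore $S_{h-1}\le\frac43(S_h+2^{-h})$ and $S_d\le(3/4)^d+2^{-d}$. Hence
$$S_0\le1+(\tfrac23)^d+\sum_{h=1}^d(\tfrac23)^h\le3.\qquad\square$$

This already gives a hard example among the problems for which an iteration of [14] has logarithmic cost.

**Theorem 1** *Let $T,B\ge1$ and $h=\lceil\log_2(4TB+4)\rceil$. There is a random maximum $f$ of affine functions in $n=O(hT^2)$ variables with the following properties.*

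- *Its matrix has at most three nonzeros in each row and column.*
- *It has $f^*=0$ and satisfies the assumptions of Section 2 for $p=2$, with $L^2R^2=O(hT^3)$.*
- *For any method with $T$ rounds and batch $B$, we have $f(\bar x)\ge\frac12$ with probability at least $\frac34$.*

**Proof:**

Let $M$ be the power of two in $[16(T+2),32(T+2))$. For each $k=1,\dots,T+1$, take $h$ separate copies of (3.1), and choose independently a uniformly random leaf in each copy. Let $J_k$ be the set of these $h$ leaves. Denote by $\omega(x)$ the maximum of zero and of all left-hand sides in all copies. Define $f$ by (2.2) with
$$\psi(x)=2M\omega(x),\qquad\phi_k(x)=1-\frac{8k}{M}-\min_{j\in J_k}x^{(j)}.$$
The matrix has the required sparsity, and we can take $L=3M$. By Lemma 2(a), there is a solution $x^*$ of all systems which equals one at all chosen leaves, with $\|x^*\|_2^2\le3h(T+1)$. Since $f\ge0$ and $f(x^*)=0$, it is optimal.

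Let us check (2.3). If $\omega(x)>1/M$, then $\psi(x)>2$, and $\phi_i(x)\le1+\omega(x)\le\psi(x)$ for all $i$.

Let $\omega(x)\le1/M$. In each tree, the leaf values $x^{(j)}+1/M$ are nonnegative, and their average is at most $4/M$ by Lemma 2(b). So at least half of the leaves have $x^{(j)}\le7/M$. With probability at least $1-2^{-h}$, the set $J_k$ contains such a leaf, and then
$$\phi_k(x)\ge1-\frac{8k+7}{M}\ge\frac12.$$
For $i>k$ we always have $\phi_i(x)\le1-\frac{8i-1}{M}\le1-\frac{8k+7}{M}$. It remains to apply Lemma 1 with $\delta=2^{-h}$. $\square$

Taking $\epsilon=\frac14$, we see that these problems require $\Omega\big((K^2/\ln(KB))^{1/3}\big)$ rounds. In terms of the dimension, the bound is $\Omega\big((n/\ln(nB))^{1/2}\big)$. The dense example of [1] attains the same power of $n$, at a coarser accuracy.

## 4 Lower bound for arbitrary sparsity

The length of a chain is limited by the fluctuations of its functions, since the offsets must dominate them. We now use a larger support to reduce these fluctuations.

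A standard Gumbel variable $G$ has distribution function $\exp(-e^{-t})$. Thus each of the events $G>\ell$ and $G<-\ell$ has probability at most $e^{-\ell}$. Multiplying the distribution functions, we get the classical fact that for independent standard Gumbel variables $G_i$ and any numbers $c_i$,
$$\max_i\{c_i+G_i\}-\ln\sum_ie^{c_i}\quad\text{is a standard Gumbel variable.}\tag{4.1}$$

Let $r=\lfloor s/3\rfloor$. Fix a number $\ell\ge1$, a power of two $M$, and integers $b\ge e^{14}\ell$ and $m\ge2rb$. Take $r$ *forests*, each consisting of $m$ separate copies of (3.1). For a vector $v$ of any dimension, denote
$$\operatorname{top}(v)=\max_{|I|\le r}\sum_{i\in I}v^{(i)}\ge0.$$
Let $v(x)$ be the vector of all left-hand sides in all copies. The wall is
$$\psi(x)=3M\omega(x),\qquad\omega(x)=\tfrac1r\operatorname{top}(v(x)).\tag{4.2}$$

Let $y$ be the restriction of $-Mx$ to the leaves. For a set of leaves $J$, denote by $y_{\setminus J}$ the vector $y$ with the entries in $J$ deleted, and put
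$$V(J,y)=\sum_{j\in J}y^{(j)}+\operatorname{top}(y_{\setminus J}).$$
The wall (4.2) tolerates a few very large entries of $y$. The second term of $V$ ensures that each of them is counted once, whether or not it belongs to $J$. Therefore they cannot be used for detecting $J$.

For $k=1,\dots,T+1$, $a=1,\dots,r$ and $i=1,\dots,b$, choose a uniformly random leaf $j_k(a,i)$ of forest $a$. For each $\mathbf i=(i_1,\dots,i_r)\in\{1,\dots,b\}^r$, let $J_k(\mathbf i)=\{j_k(a,i_a):a=1,\dots,r\}$, and draw a standard Gumbel variable $G_{k,\mathbf i}$. All these choices are independent. Define
$$\chi_k(x)=\max_{\mathbf i}\{V(J_k(\mathbf i),y)+G_{k,\mathbf i}\}-r\ln b,\qquad\Delta=2\ell+e^7\sqrt{r\ell/b},$$
$$\phi_k(x)=1+\frac{\chi_k(x)-2k\Delta}{rM}.\tag{4.3}$$

**Lemma 3** *For every fixed $x$ with $\omega(x)\le1/M$, there is a number $c(x)\ge-6r$ such that for each $k$,*
$$\operatorname{Prob}\{|\chi_k(x)-c(x)|>\Delta\}\le(r+7)e^{-\ell}.$$

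**Proof:**

Since $\omega(x)\le1/M$, fewer than $r$ entries of $v(x)$ exceed $1/M$. Let $S$ be a set of $r$ leaves with the largest values of $y$. Then $y^{(j)}\le1$ outside $S$. Put $\tilde y^{(j)}=\min\{y^{(j)},0\}$ for $j\in S$, and $\tilde y^{(j)}=y^{(j)}$ otherwise. Thus $\tilde y\le1$.

The value $\operatorname{top}(y_{\setminus J})$ is the sum of the positive entries in $S\setminus J$ and of at most $|J\cap S|$ positive entries outside $S$. Hence
$$0\le V(J,y)-\operatorname{top}(y)-\sum_{j\in J}\tilde y^{(j)}\le|J\cap S|.$$
Let $H$ be the number of pairs $(a,i)$ with $j_k(a,i)\in S$, and let
$$U_a=\frac1b\sum_{i=1}^b\exp\big(\tilde y^{(j_k(a,i))}\big).$$
Applying (4.1) conditionally on the chosen leaves, we obtain
$$0\le\chi_k(x)-\operatorname{top}(y)-\sum_{a=1}^r\ln U_a-G\le H,\tag{4.4}$$
where $G$ is a standard Gumbel variable.

The event $|G|>\ell$ has probability at most $2e^{-\ell}$. The variable $H$ is a sum of independent indicators, with $\mathcal EH\le rb/m\le\frac12$. So $\mathcal Ee^H\le e^{(e-1)/2}<3$, and the event $H>\ell$ has probability at most $3e^{-\ell}$.

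In each forest, at least half of the trees satisfy the assumption of Lemma 2(b). On the leaves of such a tree we have $\tilde y\ge y-1$, and the average of $y$ is at least $-3$. By Jensen's inequality, $\mathcal EU_a\ge\frac12e^{-4}\ge2e^{-6}$. Changing one chosen leaf changes $U_a$ by at most $e/b$. Therefore
$$\operatorname{Prob}\{U_a<e^{-6}\}\le\exp(-2be^{-14})\le e^{-\ell}.$$
Thus, except with probability $re^{-\ell}$, the sum in (4.4) equals
$$F=\sum_{a=1}^r\ln\max\{U_a,e^{-6}\}.$$
This is a function of $rb$ independent leaves, and changing one of them changes it by at most $e^7/b$. So $|F-\mathcal EF|>e^7\sqrt{r\ell/b}$ with probability at most $2e^{-\ell}$.

It remains to take $c(x)=\operatorname{top}(y)+\mathcal EF$. This number is at least $-6r$ and does not depend on $k$. $\square$

**Theorem 2** *For every $p\in[2,\infty)$ there is $c_p\in(0,1]$ with the following property. Let $s\ge3$, $n\ge s^2K^{2p}$, and*
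$$1\le T\le\mathcal T_p\left(s,\frac{c_pK}{\ln^{3/2}(sKB)}\right).\tag{4.5}$$
*Then no method with $T$ rounds and batch $B$ solves (2.1). This remains true if $f$ is known to be piecewise linear with $f^*=0$.*

**Proof:**

Define $f$ by (2.2), (4.2) and (4.3), with
$$\ell=\ln[20(T+1)(TB+1)(r+7)],\qquad b=\left\lceil e^{14}\ell\max\left\{1,\tfrac1r\min\{T,r\}^2\right\}\right\rceil,$$
and $m=10r(T+1)^2b^2$. Let $M$ be the smallest power of two with $M\ge60\ell\max\{1,T/r\}$. Then $\Delta\le2\ell+r/\min\{T,r\}$, and consequently
$$M\ge24,\qquad rM\ge20T\Delta.\tag{4.6}$$
By (4.1), the variables $G_k^*=\max_{\mathbf i}G_{k,\mathbf i}-r\ln b$ are standard Gumbel. Let $\mathcal A$ be the event that all of them are at most $\ell$. It fails with probability at most $(T+1)e^{-\ell}\le\frac1{20}$.

*Behavior of the method.* Let us check (2.3) with $\delta=(T+1)(r+7)e^{-\ell}$. Suppose first that $\omega(x)>1/M$. For $|J|=r$ we have $V(J,y)\le2\operatorname{top}(y)\le2rM\omega(x)$. So on $\mathcal A$ all $\phi_i(x)$ are at most $1+2\omega(x)\le\psi(x)$. Also, $\psi(x)>3$.

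Now let $\omega(x)\le1/M$. By Lemma 3, with probability at least $1-\delta$ all values $\chi_i(x)$ are within $\Delta$ of $c(x)$. Then, in view of (4.6),
$$\phi_1(x)\ge\dots\ge\phi_{T+1}(x)\ge1-\frac6M-\frac{(2T+3)\Delta}{rM}\ge\frac12.$$
By Lemma 1, any method has $f(\bar x)\ge\frac12$ with probability at least $\frac{19}{20}$.

*Parameters of the problem.* The probability that two of the random choices $j_k(a,i)$ fall in the same tree is at most $r(T+1)^2b^2/(2m)=\frac1{20}$. Assume that this does not happen and that $\mathcal A$ holds. By Lemma 2(a), there is a solution $x^*$ of all systems which equals one at the chosen leaves and zero at the others, with $\|x^*\|_p^p\le6rTb$. At this point,
$$\psi(x^*)=0,\qquad\phi_k(x^*)=\frac{G_k^*-2k\Delta}{rM}\le0.$$
Hence $f^*=f(x^*)=0$.

The gradient of each affine piece has at most $3r\le s$ nonzero entries, of absolute value at most $6M/r$. So its $\ell_q$-norm is at most $18Mr^{-1/p}$. For $\epsilon=\frac14$, the resulting ratio $LR/\epsilon$ does not exceed
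$$K_0=180M(Tb)^{1/p}.$$
Considering separately the cases $T\le r$ and $T\ge r$, and using $r\ge s/5$, we get
$$K_0^p\le C_p\,\ell^{p+1}\max\left\{T,\ \frac{T^3}{s},\ \frac{T^{p+1}}{s^{p-1}}\right\}.$$
By (4.5), the maximum is at most $(c_pK)^p/\ln^{3p/2}(sKB)$. Moreover, $T\le K^p$, so that $\ell\le C_p\ln(sKB)$. Since $p+1\le3p/2$, we have $K_0\le K$ if $c_p$ is small enough. The number of variables is less than
$$2Mmr\le80r^2M(Tb)^2\le s^2K_0^{2p}\le n.$$

Thus, with probability at least $\frac{17}{20}$, the problem is admissible, $f^*=0$, and the method fails. By averaging, there is a fixed admissible problem with $f^*=0$ on which the method fails with probability at least $\frac{17}{20}$. $\square$

## 5 Smoothing with variable amplitudes

In this section $n\ge2$, $1\le s\le n$, and $f$ is a convex function such that
$$f'(x)\text{ has at most }s\text{ nonzero entries},\qquad\|f'(x)\|_1\le1,\qquad x\in R^n.\tag{5.1}$$

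Let $\nu=2\lceil\log_2n\rceil$, and let $\xi$ have the density proportional to $(1+t^2)^{-\nu-1}$. Integration by parts gives
$$\mathcal E[(1+\xi^2)\varphi'(\xi)]=2\nu\,\mathcal E[\xi\varphi(\xi)].\tag{5.2}$$
This holds for bounded smooth $\varphi$ with bounded derivative, and for $\varphi(t)=t^{2i-1}$ with $1\le i\le\nu/2$. The latter choice yields $\mathcal E\xi^{2i}=\frac{2i-1}{2\nu-2i+1}\mathcal E\xi^{2i-2}$. Hence $\mathcal E\xi^2\le1$ and $\mathcal E\xi^\nu\le1$.

Let $Z\in R^n$ consist of independent copies of $\xi$. Then $\mathcal E\|Z\|_\infty\le n^{1/\nu}\le2$. Let $Y$ be an independent standard Gaussian vector. Define
$$\Phi(x,w)=\mathcal Ef(x+wZ+Y),\qquad x\in R^n,\quad w\in[1,3]^n.$$
This function is jointly convex. Its gradient is $\nabla\Phi=\mathcal E(f',Zf')$, where $f'$ is taken at $x+wZ+Y$. With $\Lambda=6+\sqrt{2\ln(2n)}$, Jensen's inequality and (5.1) give
$$f(x)\le\Phi(x,w)\le f(x)+\Lambda,\qquad\|\nabla_x\Phi\|_1\le1,\qquad\|\nabla_w\Phi\|_1\le2.\tag{5.3}$$

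Sparsity implies that the curvature of $\Phi$ is controlled by its own gradient in $w$. The first step of the proof is a standard estimate for partially separable functions (cf. [9]).

**Lemma 4** *Let $\theta=4s\nu$. We have $\nabla_w\Phi\ge0$. If $w,w+v\in[1,3]^n$ and $\mu\stackrel{\rm def}{=}h^2+v^2\le\theta^{-2}$, then*
$$\Phi(x+h,w+v)\le\Phi(x,w)+\langle\nabla_x\Phi(x,w),h\rangle+\langle\nabla_w\Phi(x,w),v+\theta\mu\rangle.\tag{5.4}$$

**Proof:**

Let $l_1,l_2,\dots$ be the linearizations of $f$ given by the oracle at a dense sequence of points, and put $f_N=\frac1N\ln\sum_{i\le N}e^{Nl_i}$. These functions are convex, have $\|\nabla f_N\|_1\le1$, and converge pointwise to $f$. Hence their gradients converge wherever $f$ is differentiable. By dominated convergence, it suffices to prove the lemma with $f_N$ in place of $f$.

The Hessian of $f_N$ is bounded. It is a nonnegative combination of matrices $cc^T$, where $c=\nabla l_i-\nabla l_j$ has at most $2s$ nonzeros. By the Cauchy–Schwarz inequality, $\nabla^2f_N\preceq2s\operatorname{diag}(\nabla^2f_N)$.

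Denote $D=\nabla_w\Phi$. Identity (5.2), applied in the variable $Z^{(j)}$, gives
$$2\nu D^{(j)}=w^{(j)}\,\mathcal E\left[\big(1+(Z^{(j)})^2\big)\,\partial^2_{jj}f_N\right]\ge0.$$
Since $(h+vZ)^2\le(h^2+v^2)(1+Z^2)$ and $w\ge1$, for every direction $(h,v)$ we get
$$\nabla^2\Phi[(h,v),(h,v)]\le\theta\langle D,h^2+v^2\rangle.\tag{5.5}$$

Put $\varphi(t)=\langle D(x+th,w+tv),\mu\rangle$. The Cauchy–Schwarz inequality for the form $\nabla^2\Phi$, together with (5.5), implies
$$\varphi'(t)=\nabla^2\Phi[(h,v),(0,\mu)]\le\theta\langle D,\mu\rangle^{1/2}\langle D,\mu^2\rangle^{1/2}\le\varphi(t).$$
So $\varphi(t)\le e^t\varphi(0)$. By (5.5), the remainder in the first-order Taylor formula for $\Phi$ is at most $\theta\varphi(0)\int_0^1(1-t)e^t\,dt\le\theta\varphi(0)$. $\square$

The Gaussian term allows us to learn $\nabla\Phi$ on a whole region in one round, by reweighting the samples as in [1].

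**Lemma 5** *Fix $w\in[1,3]^n$, numbers $\eta,\delta\in(0,1)$, and a segment in $R^n$ of Euclidean length at most $A$. One round with batch polynomial in $n,A,1/\eta,\ln(1/\delta)$ yields, with probability at least $1-\delta$, estimates of $\nabla\Phi(x,w)$ with $\ell_1$-error at most $\eta$, simultaneously for all $x$ within Euclidean distance one of the segment.*

**Proof:**

The region is covered by $\lceil A\rceil+1$ Euclidean balls of radius two. Let $c$ be the center of one of them, and call the oracle at $c+wZ+Y$. For $\|u\|_2\le2$, the vector
$$e^{\langle u,Y\rangle-\|u\|_2^2/2}\,(f',Zf')$$
has expectation $\nabla\Phi(c+u,w)$, and each of its entries has second moment at most $e^4$.

Put $\eta'=\eta/(4n)$. By Chebyshev's inequality, an average of $O(1/\eta'^2)$ independent samples estimates a given entry within $\eta'$ with probability at least $3/4$. The median of $k$ such averages fails with probability at most $e^{-k/8}$. The same samples serve for all $u$.

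Each ball has an $\eta'$-net with at most $(5/\eta')^n$ points. So a polynomial $k$ suffices for a union bound over all entries, net points and balls. Finally, each entry of $\nabla\Phi(\cdot,w)$ is the Gaussian convolution of a function bounded by one. Hence it is 1-Lipschitz in the Euclidean norm. Using the nearest net point, we get a total error of at most $2n\cdot2\eta'=\eta$. $\square$

## 6 A method attaining the lower bound

A vector with bounded $\ell_p$-norm splits into a part with small entries and a part with bounded Euclidean norm. Accordingly, let $f$ satisfy (5.1), and compare the method with an unknown point
$$u=u'+u'',\qquad\|u'\|_\infty\le\alpha,\qquad\|u''\|_2\le\beta,\tag{6.1}$$
where $\alpha\ge0$ and $\beta\ge1$ are known. With the convention $1/0=\infty$, put
$$\gamma=\frac1{28\theta},\qquad\bar a=\min\left\{\frac\gamma\alpha,\ \frac1{2\beta^{2/3}}\right\},\qquad\rho=\alpha+\beta^2,\qquad\eta=\frac{\bar a}{3\rho\beta}.$$
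The method works in stages. A stage receives a point $x_0$ with $\|x_0\|_\infty\le\rho$ and a number $\Gamma\ge8\Lambda$.

**Stage $(x_0,\Gamma)$.** Set $\lambda=4\beta^2/\Gamma$, $N=\lceil3/\bar a\rceil$ and $P_0=z_0=0$. For $k=0,\dots,N-1$, do the following.

1. Put $w_{k+1}=2-\gamma z_k^2$. For $\|g\|_1\le1$, define
$$a(g)=\min\left\{\bar a,\ (\lambda\|g-P_k\|_2)^{-1/2}\right\},\qquad P(g)=(1-a(g))P_k+a(g)g,$$
$$y(g)=(1-a(g))x_k+a(g)\big(\alpha z_k-\lambda P(g)\big).$$
2. Find $g_{k+1}$ with $\|g_{k+1}\|_1\le1$ and $d_{k+1}\ge0$ such that
$$\|(g_{k+1},d_{k+1})-\nabla\Phi(y(g_{k+1}),w_{k+1})\|_1\le\eta.\tag{6.2}$$
Denote by $a_{k+1},P_{k+1},y_{k+1}$ the values of $a,P,y$ at $g_{k+1}$.
3. Let $z_{k+1}$ minimize $\alpha\langle P_{k+1},z\rangle+\gamma\langle d_{k+1},z^2\rangle$ over $\|z\|_\infty\le1$. Set
$$x_{k+1}=(1-a_{k+1})x_k+a_{k+1}(\alpha z_{k+1}-\lambda P_{k+1}).$$

The output of the stage is $y_N$.

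Note that $\|P_k\|_1\le1$ and $\lambda\le\beta^2/2$. Therefore the points $x_k$, $y_k$ and $u$ have $\ell_\infty$-norm at most $\rho$, and
$$a_{k+1}\ge\bar a/\beta=3\rho\eta.\tag{6.3}$$

Step 2 is implicit, but it takes only one round. Indeed, $a(g)^2\lambda\|g-P_k\|_2\le1$. So all points $y(g)$ are within distance one of the known segment $[x_k,\alpha z_k-\lambda P_k]$, whose length is at most $2\rho\sqrt n$. By Lemma 5, we obtain estimates $(\hat g(x),\hat d(x))$ of $\nabla\Phi(x,w_{k+1})$ on this region with error $\eta/3$.

The map $g\mapsto\nabla_x\Phi(y(g),w_{k+1})$ sends the unit $\ell_1$-ball continuously into itself. By Brouwer's theorem it has a fixed point. All $g$ in the ball sufficiently close to this point satisfy
$$\|g-\hat g(y(g))\|_1\le\tfrac23\eta.$$
This condition can be tested without further calls. Any $g$ satisfying it, together with $d=\max\{\hat d(y(g)),0\}$, satisfies (6.2).

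**Lemma 6** *If $f(x_0)-f(u)\le\Gamma$ and (6.2) holds at all iterations, then $f(y_N)-f(u)\le\Gamma/2$.*

**Proof:**

Put $y_0=x_0$, $w_0=2$, $z_{-1}=0$ and $(g_0,d_0)=\nabla\Phi(y_0,w_0)$. Then $z_0$ also satisfies the rule of Step 3. Define
$$\zeta_k=z_k-z_{k-1},\qquad\bar w_k=2-\gamma z_k^2+\tfrac\gamma2\zeta_k^2\in[1,3]^n,$$
$$l_k(x,w)=\Phi(y_k,w_k)+\langle g_k,x-y_k\rangle+\langle d_k,w-w_k\rangle,$$
$$E_k=l_k(x_k,\bar w_k)-f(u)+\langle P_k,u-\alpha z_k\rangle+\tfrac\lambda2\|P_k\|_2^2.$$

Let us apply Lemma 4 at $(y_k,w_k)$ with $h=x_k-y_k$ and $v=\bar w_{k+1}-w_k$. Since $\bar a\alpha\le\gamma$, we have $|h|\le\gamma|\zeta_k|$. Also,
$$|v|=\gamma\left|z_{k-1}^2-z_{k+1}^2+\tfrac12\zeta_{k+1}^2\right|\le\gamma(2|\zeta_k|+3|\zeta_{k+1}|).$$
Thus $\mu=h^2+v^2\le14\gamma^2(\zeta_k^2+\zeta_{k+1}^2)\le\theta^{-2}$. Since $14\theta\gamma=\frac12$, we get
$$\bar w_{k+1}+\theta\mu\le2-\gamma z_{k+1}^2+\gamma\zeta_{k+1}^2+\tfrac\gamma2\zeta_k^2=\bar w_k-2\gamma z_k\zeta_{k+1}.$$
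The entries of $h$ and $v+\theta\mu$ are at most one in absolute value. So (5.4), (6.2) and $d_k\ge0$ imply
$$\begin{aligned}\Phi(x_k,\bar w_{k+1})&\le l_k(x_k,\bar w_k)-2\gamma\langle d_k,z_k\zeta_{k+1}\rangle+\eta\\&\le l_k(x_k,\bar w_k)+\alpha\langle P_k,\zeta_{k+1}\rangle+\eta.\end{aligned}\tag{6.4}$$
The last step uses the optimality condition $\langle\alpha P_k+2\gamma d_kz_k,z_{k+1}-z_k\rangle\ge0$.

By convexity and (6.2), we have $l_{k+1}(x,w)\le\Phi(x,w)+2\rho\eta$ for $\|x\|_\infty\le\rho$ and $w\in[1,3]^n$. Write $a=a_{k+1}$. Since $l_{k+1}$ is affine, (5.3) gives
$$\begin{aligned}l_{k+1}(x_{k+1},\bar w_{k+1})\le{}&(1-a)\Phi(x_k,\bar w_{k+1})+a(f(u)+\Lambda)+2\rho\eta\\&+\langle ag_{k+1},\alpha z_{k+1}-\lambda P_{k+1}-u\rangle.\end{aligned}$$
Substitute $ag_{k+1}=P_{k+1}-(1-a)P_k$, and then use (6.4) and (6.3). We obtain
$$\begin{aligned}E_{k+1}\le{}&(1-a)\big[\Phi(x_k,\bar w_{k+1})-f(u)+\langle P_k,u-\alpha z_{k+1}\rangle+\lambda\langle P_k,P_{k+1}\rangle\big]\\&-\tfrac\lambda2\|P_{k+1}\|_2^2+a\Lambda+2\rho\eta\\ \le{}&(1-a)\big[E_k-\tfrac\lambda2\|P_{k+1}-P_k\|_2^2\big]+a(\Lambda+1).\end{aligned}\tag{6.5}$$

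Denote $F_k=\max\{E_k-\Lambda-1,0\}$. By (5.3) we have $F_0\le\Gamma$, and by (6.5) the sequence $F_k$ does not increase. If $a=\bar a$, then $F_{k+1}\le(1-\bar a)F_k$. If $a<\bar a$, then
$$\tfrac\lambda2\|P_{k+1}-P_k\|_2^2=\frac1{2\lambda a^2}\ge\frac\Gamma{8\beta^2\bar a^2}\ge\bar a\Gamma\ge\bar aF_k,$$
and (6.5) gives the same conclusion. Hence $E_N\le e^{-3}\Gamma+\Lambda+1$.

It remains to relate $E_N$ to $f(y_N)$. We have $\|d_N\|_1\le3$, $|x_N-y_N|\le2\gamma$ and $|\bar w_N-w_N|\le3\gamma$. Therefore
$$f(y_N)\le\Phi(y_N,w_N)\le l_N(x_N,\bar w_N)+11\gamma.$$
The choice of $z_N$ gives $\langle P_N,u'-\alpha z_N\rangle\ge-3\gamma$. Finally,
$$\langle P_N,u''\rangle+\tfrac\lambda2\|P_N\|_2^2\ge-\frac{\beta^2}{2\lambda}=-\frac\Gamma8.$$
Since $14\gamma\le1$ and $\Gamma\ge8\Lambda\ge48$, we conclude that
$$f(y_N)-f(u)\le E_N+\frac\Gamma8+1\le\left(e^{-3}+\tfrac18\right)\Gamma+\Lambda+2\le\frac\Gamma2.\qquad\square$$

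**Theorem 3** *Let $f$ satisfy (5.1) and $u$ satisfy (6.1). A point $\bar x$ with $f(\bar x)\le f(u)+8\Lambda$ can be found with probability at least $2/3$ in*
$$O\left((s\alpha\ln n+\beta^{2/3})\ln(1+\alpha+\beta)\right)$$
*rounds, with batch polynomial in $n,\alpha,\beta$.*

**Proof:**

Start from $x_0=0$ and $\Gamma=\alpha+\beta\ge f(0)-f(u)$. While $\Gamma\ge8\Lambda$, run a stage, replace $x_0$ by its output, and halve $\Gamma$. There are $O(\ln(1+\alpha+\beta))$ stages, each with $O(s\alpha\ln n+\beta^{2/3})$ rounds. Choose $\delta$ in Lemma 5 so that all estimates are accurate with probability at least $2/3$, and apply Lemma 6. $\square$

Now we return to problem (2.1).

**Theorem 4** *Let $p\in[2,\infty)$, $n\ge2$ and $1\le s\le n$. Problem (2.1) is solved by a method with at most*
$$C_p\,\mathcal T_p(s,K)\,\ln^{2+p/6}(nK)$$
*rounds and with batch polynomial in $n$ and $K$, where the degree depends on $p$.*

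**Proof:**

Mirror descent solves (2.1) with $C_pK^p$ sequential calls [13]. This covers the first term of (1.1).

By Hölder's inequality, $\|f'(x)\|_1\le s^{1/p}L$. Rescale the function and the variables so that (5.1) holds and the required accuracy is $9\Lambda$. Then $\|x^*\|_p^p\le(9\Lambda)^psK^p$. For $\tau>0$, write $x^*=u'+u''$, where $u''$ keeps the entries exceeding $\tau$ in absolute value. Then
$$\|u'\|_\infty\le\tau,\qquad\|u''\|_2^2\le(9\Lambda)^psK^p\tau^{2-p}.\tag{6.6}$$

For the second term of (1.1), take $\tau=1$. Since $f(u'')\le f^*+1$, we can apply Theorem 3 with $u=u''$, $\alpha=0$ and $\beta^2=(9\Lambda)^psK^p$.

For the third term, denote it by $t$ and take $\tau=t/s$. The last bound in (6.6) becomes $(9\Lambda)^pt^3$. Apply Theorem 3 with $u=x^*$, $\alpha=t/s$ and $\beta^2=(9\Lambda)^pt^3$.

In both cases the claim follows from $\Lambda=O(\sqrt{\ln n})$. $\square$

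Since $\mathcal T_p(s,\tau K)\ge\tau^p\,\mathcal T_p(s,K)$ for $0<\tau\le1$, Theorems 2 and 4 together give our main statement.

**Corollary 1** *Fix $p\in[2,\infty)$ and a constant $c$ that is sufficiently large in terms of $p$. Let $s\ge3$ and $n\ge s^2K^{2p}$. Then the minimal number of rounds in which (2.1) can be solved with batch $n^c$ equals $\mathcal T_p(s,K)$, up to factors polylogarithmic in $n$.*

## 7 Discussion

In [14, Section 8], dense rows are replaced by sparse systems in additional variables, at the price of an accumulation of errors. This price explains the exponent in Theorem 1. The system (3.1) controls the sum of $M$ variables when each inequality holds with accuracy $1/M$. So the wall receives a weight of order $M$, and this contributes the factor $T^2$ to $L^2R^2$. By the upper bound, no other construction with bounded row sparsity can avoid this factor, apart from logarithms.

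Our lower bounds concern methods that learn about $f$ from its values and subgradients, as the subgradient and coordinate schemes of [14] do. They do not restrict methods that use the whole matrix in other ways. The functions in Theorem 2 may have exponentially many pieces. Bounded column sparsity is claimed only in Theorem 1.

The method of Section 6 serves to show that the lower bound is tight. It uses dense test points and large batches, and we do not bound the arithmetic cost of its implicit step. It remains open what the smallest batch is that attains (1.1) for $p>2$, and what the optimal number of rounds is for $1\le p<2$.

## References

[1] S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS* (2019). arXiv:1906.10655.

[2] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS* (2020). arXiv:2003.08078.

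[3] D. Chakrabarty, Y. Chen, and S. Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization. *FOCS* (2021).

[4] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. Parallel submodular function minimization. *NeurIPS* (2023). arXiv:2309.04643.

[5] J.P. Contreras, C. Guzmán, and D. Martínez-Rubio. Non-Euclidean high-order smooth convex optimization. *COLT* (2025).

[6] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *Journal of Machine Learning Research*, **21** (2020). arXiv:1811.01903.

[7] J. Diakonikolas and C. Guzmán. Optimization on a finer scale: bounded local subgradient variation perspective. arXiv:2403.16317 (2024).

[8] J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, **22**(2), 674–701 (2012).

[9] O. Fercoq and P. Richtárik. Smooth minimization of nonsmooth functions with parallel coordinate descent methods. arXiv:1309.5885 (2013).

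[10] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press, 1989.

[11] R.D.C. Monteiro and B.F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, **23**(2), 1092–1125 (2013).

[12] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, **10**(4), 451–463 (1994).

[13] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] Yu. Nesterov. Subgradient methods for huge-scale optimization problems. CORE Discussion Paper 2012/02.

[15] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC* (2017).
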